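# Rewards that Guarantee Stationary Strong Stackelberg Equilibria in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bucarey, Della Vecchia, Jean-Marie and Ordóñez proved that zero-sum games and team games have a Fixed Point Equilibrium (FPE), whatever their transitions. We determine all classes of stage games that guarantee an FPE, and all that guarantee a Stationary Strong Stackelberg Equilibrium (SSSE). Each player has at least two actions in every state. The guarantee ranges over all finite state spaces, all transition laws, and all discount factors in $(0,1)$ whose horizons $\beta/(1-\beta)$ have a given ratio. Apart from explicit classes in which some player has an equilibrium payoff independent of the dynamics, the only such classes are rescaled zero-sum and team classes with equal discount factors. For almost every choice of rewards on five or more states, and sufficiently patient players, some transition law leaves neither an FPE nor an SSSE.

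**Key-words:** Stochastic games, Stackelberg equilibrium, Non-existence, Unequal discounting

## 1 Introduction

In a Stackelberg stochastic game, a leader commits to a strategy, and a follower who knows that strategy maximizes his own discounted reward. Bucarey, Della Vecchia, Jean-Marie and Ordóñez [1] studied two stationary solutions of such games. An SSSE is a stationary commitment that is optimal from all initial states at once. An FPE is a fixed point of the operator that solves a one-step Stackelberg game in each state. They showed that either may fail to exist.

Their sufficient conditions for an FPE are of three kinds. One concerns discounting: the follower is myopic. Two concern transitions: the leader controls them, or they are acyclic. The last two concern rewards: the game is zero-sum, or it is a team game.

Conditions on rewards are attractive because they can be checked before the dynamics are known. One may hope for more of them, covering security games, potential games, or games close to zero-sum. This paper shows that there is no such extension, and lists exactly what can be added.

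### 1.1 Problem Statement

Let $\mathcal C$ be a nonempty, possibly infinite, class of bimatrix games, each with at least two rows and two columns. A stochastic game is *over* $\mathcal C$ if it has finitely many states and the rewards in each state form a member of $\mathcal C$. Several states may use the same member, and transitions are unrestricted.

The leader $A$ and the follower $B$ have discount factors $\beta_A,\beta_B\in(0,1)$. We measure their relative patience by the *ratio*
$$\kappa=\frac{\beta_A/(1-\beta_A)}{\beta_B/(1-\beta_B)} .$$
Thus $\kappa=1$ means equal discount factors, and $\kappa>1$ means a more patient leader.

We say that $\mathcal C$ *guarantees* an FPE (or an SSSE) at ratio $\kappa$ if every game over $\mathcal C$ with that ratio has one. The problem is to find all such classes.

### 1.2 Related bibliography

Zero-sum games were solved by Shapley [10]. Vorobeychik and Singh [12] showed that team games have an SSSE. Theorems 7 and 8 of [1] give an FPE in both cases, with equal discount factors.

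The negative results we know of choose rewards and transitions together. This is so for Example 2 of [1], and for an example of Jean-Marie reported by Kudo and Akimoto [5]. It is also so for the cycles of value iteration found by Zinkevich, Greenwald and Littman [13], and for the hardness results of Letchford et al. [7]. Later work designs or analyses algorithms for general rewards [4, 5]. We know of no earlier converse to the conditions on rewards. Gimbert and Zielonka [3] answer a question of the same form for zero-sum games on graphs, by characterizing the preferences that admit positional optimal strategies in all arenas.

We borrow several ideas. The switch of Section 4.2 adapts the mechanisms of Example 2 of [1] to arbitrary stage games. Our rates are the standard uniformization device [9]. Our admissible pairs come from the pessimistic leader value studied by von Stengel and Zamir [11]. The proof of Theorem 3 uses trigger strategies, as in the folk theorem [2], and trade over time between unequally patient players, as in Lehrer and Pauzner [6].

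### 1.3 Contribution

First, we characterize the classes that guarantee an FPE (Theorem 2) and those that guarantee an SSSE (Theorem 3), for every $\kappa>0$. No genericity is assumed, and all ways of resolving the leader's ties are allowed.

The answer is simplest when $\mathcal C$ contains two games whose static Stackelberg payoffs are unique and differ for both players. Either guarantee then holds if and only if all reward pairs lie on one line and $\kappa=1$. Thus neither hypothesis of Theorems 7 and 8 of [1] can be relaxed for such classes, beyond rescaling the follower's reward. Among the remaining classes, some guarantee an SSSE exactly when the leader is at least as patient as the follower.

Next, we show that for generic rewards on five or more states, the counterexample can be built on the given states (Theorem 4). Finally, for rational classes containing two games as above, we show that deciding whether an FPE exists is NP-hard whenever existence is not guaranteed (Theorem 5). All these negative results concern sufficiently patient players.

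### 1.4 Notation and definitions

**Stage games.** In a bimatrix game $G$, the leader picks a row $a$ and the follower a column $b$. The point $r^{ab}=(r_A^{ab},r_B^{ab})\in\mathbb R^2$ is a *cell*. For a mixed row $f$, put $r^{fb}=\sum_a f(a)r^{ab}$.

The pair $(f,b)$ is *feasible* if $b$ maximizes $r_B^{fb}$. It is a *strong Stackelberg equilibrium* (SSE) if it maximizes $r_A^{fb}$ among feasible pairs. The payoffs of the SSEs form a nonempty compact set $E(G)$, whose points all have the same first coordinate. The follower's minmax value is $m(G)=\min_f\max_b r_B^{fb}$.

**Values.** For stationary strategies $f,g$ with transition matrix $Q^{fg}$, we use normalized values
$$V_i^{fg}=(1-\beta_i)(I-\beta_iQ^{fg})^{-1}r_i^{fg},\qquad i=A,B.$$
Against $f$, the follower solves a Markov decision process. Among his optimal deterministic stationary strategies, one is best for the leader in all states [1, Section 1.4]. We write $V^f=(V_A^f,V_B^f)$ for the resulting value.

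**Equilibria.** A strategy $f$, together with that response, is an *SSSE* if $V_A^f(s)\ge V_A^{f'}(s)$ for every stationary $f'$ and every state $s$.

A pair $(f,g)$ with value $v=V^{fg}$ is an *FPE* if, in each state $s$, it plays an SSE of the one-step game
$$(1-\beta_i)\,r_i^{ab}(s)+\beta_i\sum_{s'}Q^{ab}(s'|s)\,v_i(s'),\qquad i=A,B. \tag{1}$$
These are Definitions 1 and 3 of [1]. We omit their last tie-break, by a fixed order, since it affects no value.

The ratio $\kappa$ is fixed from now on. "Sufficiently patient" means that both discount factors are close enough to 1, with ratio $\kappa$.

## 2 Rates, Extensions and Limits

This section gives the tools for building games one state at a time.

### 2.1 Rates

Put $H=\beta_B/(1-\beta_B)$, $h_A=\kappa$ and $h_B=1$. For $s'\ne s$, define the *rate* $\lambda^{ab}(s'|s)=H\,Q^{ab}(s'|s)$. For $v:\mathcal S\to\mathbb R^2$, let $D(s,v)$ be the bimatrix game
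$$D_i^{ab}(s,v)=r_i^{ab}(s)-v_i(s)+h_i\sum_{s'\neq s}\lambda^{ab}(s'|s)\,\bigl(v_i(s')-v_i(s)\bigr). \tag{2}$$

**Lemma 1.**

a) $V^{fg}$ is the only $v$ with $D^{fg}(s,v)=0$ for all $s$. If $D_i^{fg}(s,v)\le0$ for all $s$, then $V_i^{fg}\le v_i$.

b) $v$ is the value of an FPE $(f,g)$ if and only if $0\in E(D(s,v))$ for all $s$. In that case $V^f=v$.

c) Every finite system of nonnegative rates comes from a transition law for every large $H$. The values, FPEs and SSSEs do not depend on $H$.

*Proof.* Subtracting $v_i(s)$ from (1) and multiplying by $1+Hh_i$ gives (2). So a) follows from the monotonicity and contractivity of policy evaluation. Increasing affine changes of payoffs preserve SSEs, which gives the equivalence in b).

At an FPE, $D_B^{fb}\le0$ for all $b$, with equality at $g(s)$. Hence $v_B$ is the follower's optimal value, and his optimal actions are those with equality. For these actions $D_A^{fb}\le0$, again with equality at $g(s)$. Hence $V^f=v$.

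For c), take $Q=\lambda/H$ off the diagonal and put the remaining probability on the loop. Formula (2) does not involve $H$. □

We therefore describe all our games by their rates.

### 2.2 Extensions

To *attach* a state $s$ to a game $\mathcal G$, we give $s$ a stage game and leave $\mathcal G$ unchanged. Each cell of $s$ receives a total rate $t^{ab}\ge0$, spread over the states of $\mathcal G$ according to a lottery. An *extension* is the result of finitely many attachments.

Given values $v$ on $\mathcal G$, the mean of $v$ under this lottery is the *exit point* $x^{ab}\in\mathbb R^2$. Define
$$X_i(f,b)=\frac{\sum_a f(a)\,(r_i^{ab}+h_it^{ab}x_i^{ab})}{\sum_a f(a)\,(1+h_it^{ab})}. \tag{3}$$
By (2), $D_i^{fb}(s,v)$ is a positive multiple of $X_i(f,b)-v_i(s)$.

**Lemma 2.** Let $s$ be attached to $\mathcal G$.

a) An FPE or SSSE of the enlarged game restricts to one of $\mathcal G$. An FPE value of $\mathcal G$, completed by a point $v(s)$, is an FPE value of the enlarged game if and only if $0\in E(D(s,v))$.

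b) For every stationary $f$, we have $V^f(s)=X(f(s),b)$. Here the exit points are computed from $V^f$, and $b$ maximizes first $X_B(f(s),\cdot)$ and then $X_A(f(s),\cdot)$.

c) Suppose $s$ is *uniform*, meaning that all $t^{ab}$ equal one number $t$. Then every FPE or SSSE value satisfies $v(s)\in E(P)$, where
$$P_i^{ab}=\frac{r_i^{ab}+h_it\,x_i^{ab}}{1+h_it}. \tag{4}$$
In particular, $v(s)\in E(G)$ at an absorbing state with stage game $G$.

*Proof.* Play started in $\mathcal G$ never reaches $s$. Together with Lemma 1 b), this gives a). By Lemma 1 a), playing $(f(s),b)$ at $s$ has value $X(f(s),b)$. Each $X_i$ is nondecreasing in player $i$'s values on $\mathcal G$, which gives b).

At a uniform state, $D(s,v)$ is an increasing affine transform of $P$ that sends $v(s)$ to $0$. This proves c) for an FPE. In an SSSE, the leader cannot gain at $s$ by changing $f(s)$ alone. Since $X(f,b)=P^{fb}$, part b) then gives $v(s)\in E(P)$. □

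### 2.3 Limits

A limit of SSEs need not be an SSE, so we use a weaker notion. A feasible pair $(f,b)$ is *admissible* if, for every $f'$, there is a feasible pair $(f',b')$ with $r_A^{fb}\ge r_A^{f'b'}$. Every SSE is admissible. Increasing affine changes of either player's payoffs preserve admissibility.

**Lemma 3.** If $G_n\to G$, $f_n\to f$ and $(f_n,b)$ is admissible in $G_n$, then $(f,b)$ is admissible in $G$.

*Proof.* Feasibility passes to the limit. Given $f'$, choose a witness $b'_n$ in $G_n$ and pass to a subsequence on which it is constant. This column is a witness in $G$. □

## 3 Existence Results for SSSE and FPE

We now list the conditions on $\mathcal C$ and prove that they are sufficient. Here "cells" means the cells of all members of $\mathcal C$.

- **(L)** $\kappa=1$ and all cells lie on one line.
- **(A)** For some $u$, all cells have $r_A\le u$, and every $G\in\mathcal C$ has a row on which $r_A\equiv u$.
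- **(B)** For some $y$, all cells have $r_B\le y$, and every $G\in\mathcal C$ has a column on which $r_B\equiv y$.
- **(C)** Some point $(u,y)$ belongs to $E(G)$ for every $G\in\mathcal C$.
- **(C′)** Condition (C) holds with a point $(u,y)$ that satisfies i/ or ii/:
  - i/ all cells have $r_A\le u$;
  - ii/ $\kappa\ge1$, $m(G)=y$ for every $G\in\mathcal C$, and no convex combination $c$ of cells has $c_A>u$ and $c_B\ge y$.

Call a line *oblique* if it is neither horizontal nor vertical. With an oblique line, (L) describes the zero-sum and team games of [1], up to an increasing affine change of $r_B$. That case of the next theorem is known [1, 10, 12].

**Theorem 1.** Under (C), every game over $\mathcal C$ has an FPE. Under (L), (A), (B) or (C′), every game over $\mathcal C$ has an FPE that is also an SSSE.

*Proof.* By Lemma 1 b), an FPE with value $v$ is an SSSE as soon as $V_A^f\le v_A$ for all $f$.

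*Condition (A).* Let the leader play a constant row in every state. Take $v_A\equiv u$, and let $v_B$ be the follower's optimal value. Then $D_A=r_A-u\le0$, with equality on the chosen row, so $v$ is an FPE value. No strategy earns the leader more than $u$.

*Condition (B).* Take $v_B\equiv y$. Let $v_A$ be the leader's optimal value in the decision process whose actions are the cells with $r_B=y$. A pair $(f,b)$ is feasible in $D(s,v)$ exactly when it uses only such cells. On these cells $D_A\le0$, with equality for at least one. So $v$ is an FPE value.

Against any $f$, the follower's value is $y$ everywhere, so his responses use only these cells. Lemma 1 a) gives $V_A^f\le v_A$.

*Condition (L).* A vertical or horizontal line falls under (A) or (B). Otherwise $r_B=\mu+\nu r_A$ with $\nu\ne0$. If $v_B=\mu+\nu v_A$, then $D_B=\nu D_A$.

For $\nu>0$, let $v_A$ solve Bellman's equation $\max_{a,b}D_A^{ab}=0$. For $\nu<0$, let it solve Shapley's equation $\max_f\min_bD_A^{fb}=0$. In both cases $v$ is an FPE value. In the first case, no pair of strategies gives the leader more than $v_A$. In the second, the follower can hold her to $v_A$, and his best response minimizes her value.

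*Conditions (C) and (C′).* For $v\equiv(u,y)$ we have $D=r-(u,y)$, so $v$ is an FPE value. Under i/, it is clearly optimal.

Assume ii/. Fix $f$, and let $Q,r_A,r_B$ be induced by $f$ and the follower's response. He can earn at least $y$ in each period, so $V_B^f\ge y$. The matrix $R=(1-\beta_A)(I-\beta_AQ)^{-1}$ is stochastic. From $(1-\beta_B)r_B=(I-\beta_BQ)V_B^f$ we get
$$Rr_B=\frac{1-\beta_A}{1-\beta_B}\Bigl[I+(\beta_A-\beta_B)(I-\beta_AQ)^{-1}Q\Bigr]V_B^f .$$
Since $\beta_A\ge\beta_B$, the matrix multiplying $V_B^f$ is stochastic, so $Rr_B\ge y$. At each state, $(Rr_A,Rr_B)$ is a convex combination of cells. Hence $V_A^f=Rr_A\le u$. □

## 4 Non-Existence Results for SSSE and FPE

We prove that the list of Section 3 is complete. Two distinct equilibrium values first produce a third one off their line. Three such values then let us impose any small pattern of exit points, and one pattern excludes both kinds of equilibria.

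### 4.1 From two values to three

**Lemma 4.** Let $p\ne p'$ be points of $\mathbb R^2$, and let $L$ be the line through them. Suppose that (L), (A) and (B) all fail. Then there are $G\in\mathcal C$ and exit points $x^{ab}\in[p,p']$ such that, for large $t$, no admissible pair of the game $P$ in (4) has its payoff on $L$.

If $L$ is oblique, $G$ can be any member with a cell off $L$, or any member at all when $\kappa\neq1$. In that case $P$ can be taken to have a unique SSE.

*Proof.* As $t\to\infty$, $P$ tends to the bimatrix game $x=(x^{ab})$.

*Oblique line.* Choose a cell $(a,b)$ of $G$, off $L$ if $\kappa=1$. Let $x^{ab}=c$ be an interior point of $[p,p']$. Give the other cells of row $a$ the endpoint that is worse for the follower. Give all other rows the endpoint that is worse for the leader.

In the game $x$, column $b$ is the only best response when $f(a)>0$. A feasible pair gives the leader $c_A$ if $f(a)=1$, and less otherwise. So $(a,b)$ is the only admissible pair of $x$. By Lemma 3 and compactness, the admissible pairs of $P$ converge to it.

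Write $L=\{\ell=0\}$, where $\ell(z)=\ell_Az_A+\ell_Bz_B+\ell_0$ and $\ell_A\ell_B\ne0$. We have $P_i=x_i+(r_i-x_i)/(1+h_it)$, and $\ell$ vanishes on all exit points. Along admissible pairs, therefore,
$$t\,\ell(P^{fb})\longrightarrow \frac{\ell_A}{\kappa}(r_A^{ab}-c_A)+\ell_B(r_B^{ab}-c_B).$$
If $\kappa=1$, this limit is $\ell(r^{ab})\neq0$. If $\kappa\ne1$, its derivative as $c$ moves in the direction $(\ell_B,-\ell_A)$ is $\ell_A\ell_B(1-1/\kappa)\ne0$. We can then choose $c$ so that the limit is nonzero.

For large $t$, every SSE of $P$ uses column $b$, the pair $(a,b)$ is feasible, and row $a$ is strictly best in that column. So the SSE is unique.

*Horizontal line $z_B=y$.* Suppose every $G$ had $\max r_B=m(G)=y$. A best response to the uniform $f$ would then be a column with $r_B\equiv y$, and (B) would hold. So some $G$ has $\max r_B\ne y$ or $m(G)\ne y$.

Let $x_A^{ab}$ be a strictly increasing affine function of $r_B^{ab}$ in the first case, and of $-r_B^{ab}$ in the second, with exit points in $[p,p']$. Since $P_B=(r_B+ty)/(1+t)$, the admissible pairs of $P$ are those of $(P_A,r_B)$. Their limits are admissible in $(x_A,r_B)$. In that game every admissible pair has $r_B^{fb}=\max r_B$ in the first case, and $r_B^{fb}=m(G)$ in the second. Hence $P_B^{fb}\ne y$ for large $t$.

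*Vertical line $z_A=u$.* Suppose every $G$ had $\max r_A=\max_f\min_br_A^{fb}=u$. Each row used by a maximizing $f$ would then have $r_A\equiv u$, and (A) would hold. So in some $G$, one of these two numbers differs from $u$.

Accordingly, let $x_B^{ab}$ be a strictly increasing affine function of $r_A^{ab}$ or of $-r_A^{ab}$. The admissible pairs of $P$ are those of $(r_A,P_B)$. Their limits are admissible in $(r_A,x_B)$, where they pay the leader exactly that number. Hence $P_A^{fb}\ne u$ for large $t$. □

### 4.2 A switch

Take any stage game. Split its rows into two nonempty types, 1 and 2, and split its columns likewise. Let $p,q\in\mathbb R^2$ satisfy
$$-2<p_A<q_A,\qquad q_A>0,\qquad p_B>-8,\qquad q_B\ne0,\qquad p_B+q_B\ne0 .$$
A *switch* with parameters $(p,q)$ and precision $\eta$ is an attached state whose rates and lotteries depend only on the types. Its rates are those of Table 1, with $t\ge1/\eta$. Its exit points are within $\eta$ of those in the table.

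| | column type 1 | column type 2 |
|---|---|---|
| row type 1 | $(0,-8)$, rate $t$ | $p$, rate $t$ |
| row type 2 | $q$, rate $t/2$ | $(-2,0)$, rate $t$ |

Table 1: Exit points and rates of a switch.

Let $Z\subseteq\{p,q\}$ contain $p$ exactly when $p_B+q_B<0$, and $q$ exactly when $q_B>0$. A *solution* of the switch $s$ is a point $v(s)$ with $0\in E(D(s,v))$.

**Lemma 5.** Fix the stage game, $p$, $q$ and $\varepsilon>0$. For small enough $\eta$, every solution is within $\varepsilon$ of a point of $Z$, and every point of $Z$ is within $\varepsilon$ of a solution. In particular, there is no solution if $Z$ is empty.

*Proof.* A solution equals $X(f,b)$ for the corresponding SSE $(f,b)$, so solutions are bounded. Take a sequence of solutions with $\eta\to0$, converging to $v=(w,z)$. The games $D_i/(h_it)$ converge to the game $M$ with entries
$$M^{11}=(0,-8)-v,\quad M^{12}=p-v,\quad M^{21}=\tfrac12(q-v),\quad M^{22}=(-2,0)-v .$$
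By Lemma 3, $M$ has an admissible pair $(f,b)$ with payoff $0$. In rows of type 1, the follower strictly prefers columns of type 2. In rows of type 2, the advantage of a column of type 1 is $(q_B+z)/2$.

Suppose $q_B+z>0$. A row of type 2 assures the leader $M_A^{21}$, so $M_A^{21}\le0$, that is, $w\ge q_A$. The other three entries of $M_A$ are then negative. A payoff of $0$ therefore requires all the weight on $M^{21}$. Thus $v=q$ and $q_B>0$.

Suppose $q_B+z\le0$. If $b$ had type 1, then $f$ would use only rows of type 2, and $q_B+z=0$. This would give $v=q$ and $q_B=0$, which is excluded. So $b$ has type 2. A row of type 1 assures the leader $M_A^{12}>M_A^{22}$, so $f$ uses only rows of type 1. Thus $v=p$ and $p_B+q_B<0$.

In both cases $v\in Z$, which proves the first claim.

For the second claim, put $k=2$ if the given point of $Z$ is $p$, and $k=1$ if it is $q$. Consider the pairs $(f,b)$ in which $b$ maximizes $r_B^{fb}$ among the columns of type $k$. These columns share their transitions, so this compact set contains every feasible pair of $D$ with a column of type $k$.

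Choose a pair of this set maximizing $X_A$, and put $v(s)=X(f,b)$. Then $D^{fb}=0$, and $D_A\le0$ on the whole set. As $\eta\to0$, formula (3) shows that $f$ concentrates on the row type with the larger $x_A$ in column type $k$. So $v(s)$ tends to the given point.

If that point is $p$, the columns of type 2 strictly dominate the others in $D$ for small $\eta$. If it is $q$, the columns of type 1 are strictly better against $f$, and every cell in a column of type 2 has $D_A<0$. In both cases $(f,b)$ is an SSE of $D$. □

**Lemma 6.** Let $v^\circ$ assign points of $\mathbb R^2$, not all on one line, to the states of $\mathcal G$. We can attach two states, with any prescribed stage games, so that no FPE and no SSSE of the extension has its value on $\mathcal G$ in some fixed neighborhood of $v^\circ$. For FPEs, the first state suffices.

*Proof.* Applying one translation and one positive scaling to all rewards and values changes no equilibrium. So we may assume that the convex hull of the points $v^\circ(s)$ contains $[-8,8]^2$. Every point of this square is then the exit point of some lottery. That exit point moves by at most $\eta$ when the values move by at most $\eta$.

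Attach a switch $s$ with $p=(0,4)$ and $q=(2,-2)$. Here $Z$ is empty, so Lemma 5 excludes FPEs.

Next attach a uniform state $s'$ with rate $t$, and split its columns into two types. Those of type 1 have exit point $(2,2)$, and those of type 2 lead to $s$. Suppose $f$ is an SSSE whose value on $\mathcal G$ is within $\eta$ of $v^\circ$. We apply Lemma 2 b), with errors that vanish uniformly as $\eta\to0$.

At $s$, whatever the leader plays, columns of type 1 give the follower at most $-2+o(1)$. Columns of type 2 give him at least $-o(1)$, so he picks type 2. If the leader puts weight $\theta$ on rows of type 2, the value of $s$ is
$$(1-\theta)(0,4)+\theta(-2,0)+o(1).$$
Optimality at $s$ forces $\theta=o(1)$. At $s'$, the follower then prefers $4$ to $2$ and moves to $s$. So $V_A^f(s')=o(1)$.

Now change $f$ at $s$ only, taking $\theta=1$. At $s'$, the follower prefers $2$ to $0$, and the leader earns $2+o(1)$. For small $\eta$, this contradicts optimality at $s'$. □

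### 4.3 Characterization

Ties may give a game a continuum of equilibrium values. A compactness argument removes all the relevant ones at once.

**Lemma 7.** Suppose that (L), (A) and (B) all fail. Let $\mathcal G$ be a game over $\mathcal C$, and let $\delta>0$. Then $\mathcal G$ has an extension over $\mathcal C$ in which every FPE value and every SSSE value has diameter less than $\delta$ on the states of $\mathcal G$.

*Proof.* Let $K$ be the set of vectors $v$ on $\mathcal G$ that are bounded by the largest absolute reward and have diameter at least $\delta$. This set is compact.

For $v^\circ\in K$, pick states with $v^\circ(s)\ne v^\circ(s')$. Lemma 4 provides a uniform state with lotteries on $\{s,s'\}$. Let $P(v)$ be its game (4) under the values $v$. For $v$ near $v^\circ$, every point of $E(P(v))$ forms with $v(s)$ and $v(s')$ a triangle of area bounded away from zero. Otherwise Lemma 3 would give an admissible pair of $P(v^\circ)$ with payoff on the line through $v^\circ(s)$ and $v^\circ(s')$.

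Cover $K$ by finitely many such neighborhoods and attach all the corresponding states. Call the result $\mathcal G_1$. By Lemma 2, there is $\delta_1>0$ such that every equilibrium value of $\mathcal G_1$ with restriction in $K$ contains a triangle of area at least $\delta_1$.

The vectors on $\mathcal G_1$ that contain such a triangle, and are bounded by its largest absolute reward, again form a compact set. Cover it by finitely many neighborhoods from Lemma 6, and attach all the corresponding pairs of states. No equilibrium value of the resulting game restricts to a vector of $K$. □

**Theorem 2.** Let $\mathcal C$ be a class as in Section 1.1, and let $\kappa>0$. Then $\mathcal C$ guarantees an FPE at ratio $\kappa$ if and only if one of (L), (A), (B), (C) holds. If all four fail, then for all sufficiently patient players some game over $\mathcal C$ has neither an FPE nor an SSSE.

*Proof.* Sufficiency is Theorem 1. Suppose all four conditions fail. The compact sets $E(G)$ have empty intersection, so finitely many of them, $E(G_1),\dots,E(G_n)$, already do.

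Let $\mathcal G$ consist of $n$ absorbing states with these stage games. Its FPE and SSSE values lie in the compact set $\prod_jE(G_j)$, which contains no constant vector. Their diameters are therefore at least some $\delta>0$. The extension given by Lemma 7 has no equilibrium of either kind. By Lemma 1 c), it can be realized for all large $H$. □

**Theorem 3.** Let $\mathcal C$ be a class as in Section 1.1, and let $\kappa>0$. Then $\mathcal C$ guarantees an SSSE at ratio $\kappa$ if and only if one of (L), (A), (B), (C′) holds. In that case it guarantees an SSSE that is also an FPE.

*Proof.* Sufficiency and the last claim follow from Theorem 1. Suppose $\mathcal C$ guarantees an SSSE, while (L), (A) and (B) fail. By Theorem 2, condition (C) holds with some point $(u,y)$. Let $s_0$ be an absorbing state at which the leader plays an SSE with payoff $(u,y)$.

We first claim that
$$V_A^f\le u\quad\text{for every game over }\mathcal C\text{ and every stationary }f. \tag{5}$$
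Suppose instead that $V_A^f(s)=u+\delta$ with $\delta>0$, and add an absorbing state to the game. Every SSSE gives the leader $u$ there, and at least $u+\delta$ at $s$. Lemma 7 then gives an extension without an SSSE, a contradiction.

If all cells have $r_A\le u$, then (C′) i/ holds. So fix a cell $(a,b)$ with $r_A^{ab}>u$, and let $\Delta=\max r_B-\min r_B$ in its stage game. We derive the three parts of ii/ from (5).

A *gate* is a uniform state with this stage game and rate $t$, at which the leader plays $a$. Column $b$ leads to a state $s^+$, and the other columns lead to a state $s^-$. By Lemma 2 b), a gate violates (5) whenever
$$t\,\bigl(V_B^f(s^+)-V_B^f(s^-)\bigr)>\Delta
\quad\text{and}\quad
r_A^{ab}-u+\kappa t\,\bigl(V_A^f(s^+)-u\bigr)>0. \tag{6}$$

*Step 1: $m(G)=y$ for all $G$.* We have $m(G)\le y$, since $y$ is a best-response payoff in $G$. Suppose $m(G)<y$. Take $s^+=s_0$, and let $s^-$ be an absorbing copy of $G$ at which the leader holds the follower to $m(G)$. Then (6) holds for large $t$, a contradiction.

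It follows that some cell $c^*$ has $c_B^*>y$. Otherwise $\max r_B=m(G)=y$ in every $G$, which gives (B) as in Lemma 4.

*Step 2: $\kappa\ge1$.* Let $d_0$ be an absorbing state at which the leader plays the row of $c^*$. Its value is $(u+e_A,\,y+e_B)$ with $e_B>0$. For $j\ge1$, let every cell of $d_j$ lead to $d_{j-1}$ at rate 1. At $d_j$, the leader plays a static SSE with payoff $(u,y)$. By (3),
$$V^f(d_n)=\Bigl(u+\bigl(\tfrac{\kappa}{1+\kappa}\bigr)^ne_A,\ \ y+2^{-n}e_B\Bigr).$$
Take $s^+=d_n$, $s^-=s_0$ and $t=2^nC$, where $Ce_B>\Delta$. The first inequality of (6) holds. The second becomes
$$r_A^{ab}-u+\kappa C\bigl(\tfrac{2\kappa}{1+\kappa}\bigr)^ne_A>0 .$$
If $\kappa<1$, this holds for large $n$, a contradiction.

*Step 3: no profitable combination.* Suppose a convex combination $c=\sum_j\mu_jc^j$ of cells has $c_A>u$ and $c_B\ge y$. By mixing in a little of $c^*$, we may assume $c_B>y$.

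Create one state $j$ for each $c^j$, at which the leader plays the row of $c^j$. The column of $c^j$ leads to each state $k\ne j$ at rate $t\mu_k$. The other columns lead to $s_0$ at rate $t$. If the follower always plays the designated column, Lemma 1 a) gives the values
$$v_i(j)=\frac{c_i^j+h_it\,c_i}{1+h_it},$$
which tend to $c_i$ as $t\to\infty$. Any other column has $D_B=r_B-v_B(j)+t\,(y-v_B(j))$, which is negative for large $t$. So the designated columns are his only optimal actions, and $V_A^f(j)>u$ for large $t$. This contradicts (5).

Thus (C′) ii/ holds. □

Call two stage games *separated* if each has a unique SSE payoff, and these two payoffs differ in both coordinates.

**Corollary 1.** Suppose $\mathcal C$ contains two separated games. Then it guarantees an FPE, or an SSSE, if and only if (L) holds.

*Proof.* Each of (A), (B) and (C) forces the two SSE payoffs to share a coordinate. □

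## 5 Fixed Rewards and Complexity

The games of Section 4 may repeat a stage game many times. For separated games this is unnecessary.

**Theorem 4.** Give $n\ge5$ states pairwise separated stage games, each at least $2\times2$, and suppose that (L) fails for these games. For all sufficiently patient players, some transition law on these $n$ states leaves neither an FPE nor an SSSE. For the FPE alone, $n\ge4$ suffices.

*Proof.* Pick two states, and let $L$ be the oblique line through their SSE payoffs. If $\kappa\ne1$, pick any third state. If $\kappa=1$, pick a third state with a cell off $L$.

If there is no such third state, then all other states have their SSE payoffs on $L$, and one of the first two has a cell off $L$. Use that one as the third state, and replace the first two by two of the others.

Make the first two states absorbing, and attach the third by Lemma 4. By Lemma 2 c), these three states have the same non-collinear values in every FPE and SSSE. Attach two more states by Lemma 6, or one for the FPE alone. Make the remaining states absorbing. □

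For fixed action sets, almost all rewards satisfy the hypotheses. Indeed, given $r_B$, the leader chooses among finitely many pairs formed by a column and a vertex of its best-response region. Their payoffs are distinct linear forms in $r_A$, so the SSE is almost always unique. Translating each state's rewards separately shows that the SSE payoffs are almost always separated. Collinearity of all cells is also a null event.

**Theorem 5.** Let $\kappa$ be rational. Let $\mathcal C$ be a class of rational stage games that contains two separated games and violates (L). Fix any sufficiently patient rational discount factors with ratio $\kappa$. Then it is NP-hard to decide whether a game over $\mathcal C$ with rational transitions has an FPE.

*Proof.* We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [8].

Two absorbing separated states and Lemma 4 give a three-state game with exactly one FPE value. Its three points are not collinear. The point $c$ and the rate in Lemma 4 can be chosen rational, and then these points are rational. After a rational change of units as in Lemma 6, every rational point of $[-8,8]^2$ is the exit point of a rational lottery.

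For each vertex, attach a switch with $p=(0,-4)$ and $q=(2,2)$. Here $Z=\{p,q\}$. Call the vertex *high* if its value is near $q$. By Lemma 5, each FPE determines a 2-coloring, and every 2-coloring arises.

Consider an edge with $k$ high vertices. Give each of its three vertices probability $1/6$, and give probability $1/2$ to a lottery with exit point $e$. The resulting exit point is close to $(k/3,\,k-2)+e/2$. Using $e=(4,3)$ and $e=(0,3)$, attach two switches for this edge:

- one with $p=(0,4)$ and $q=(2+k/3,\ k-\frac12)$, for which $Z\neq\emptyset$ exactly when $k\ge1$;
- one with $p=(k/3,\ k-\frac12)$ and $q=(2,-2)$, for which $Z\neq\emptyset$ exactly when $k\le2$.

All switches use one fixed member of $\mathcal C$. First choose a precision that works in Lemma 5 for these eight parameter pairs. Then choose $t$ large enough for that precision, and so that the vertex values meet it. These choices do not depend on the hypergraph, so the total rate of each cell is bounded by a constant. Every large enough fixed $H$ thus realizes all instances.

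The game is built in polynomial time. By Lemmas 2 a) and 5, it has an FPE if and only if some coloring has $1\le k\le2$ on every edge. □

## 6 Application: Security Games

A defender protects one of two targets, and an attacker strikes one of them. Let $G$ be the game of Table 2.

| | attack 1 | attack 2 |
|---|---|---|
| protect 1 | $(1,-1)$ | $(-2,1)$ |
| protect 2 | $(-1,1)$ | $(0,-1)$ |

Table 2: A security game.

Its only SSE protects both targets equally, with an attack on target 1. So $E(G)=\{(0,0)\}$. Moreover, $m(G)=0$ and all cells have $r_A+r_B\le0$. The class $\{G\}$ violates (L), (A), (B) and (C′) i/. It satisfies (C′) ii/ exactly when $\kappa\ge1$.

Now add a second stage game, obtained from $G$ by transferring $\varepsilon\ne0$ from the attacker to the defender in every cell. The two games are separated, so both guarantees are lost, however small $\varepsilon$ is.

Table 3 collects these and other consequences of Theorems 2 and 3. Its last row is the prisoner's dilemma with rows $\bigl((2,2),(-1,3)\bigr)$ and $\bigl((3,-1),(0,0)\bigr)$, which is a potential game. Its SSE payoff is $(0,0)$, and the cell $(2,2)$ rules out (C′).

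| Class | FPE guaranteed | SSSE guaranteed |
|---|---|---|
| all games with $r_B=-r_A$ | iff $\kappa=1$ | iff $\kappa=1$ |
| all games with $r_B=r_A$ | iff $\kappa=1$ | iff $\kappa=1$ |
| $\{G\}$ | for every $\kappa$ | iff $\kappa\ge1$ |
| $\{G,\ G+(\varepsilon,-\varepsilon)\}$ | for no $\kappa$ | for no $\kappa$ |
| the prisoner's dilemma alone | for every $\kappa$ | for no $\kappa$ |

Table 3: Guarantees for some classes of stage games.

## 7 Conclusions and Further Work

We have determined the classes of stage games, with at least two actions per player, that guarantee an FPE or an SSSE at a given ratio of horizons. The zero-sum and team conditions of [1] are the only ones, apart from classes in which some player has a constant equilibrium payoff. In this setting, any further existence theorem must also restrict the transitions, the players' patience, or the way stage games are assigned to states.

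Three questions remain open. The first is the classification at one fixed pair of discount factors, since our counterexamples need patience that depends on the class. The second is whether the numbers four and five in Theorem 4 are the least possible. The third is whether Theorem 5 extends to SSSEs, and to classes without two separated games.
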